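# A Short Convergence Proof and a Corrected Error Inequality for the Modified SOR-Like Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li and Wu on the modified SOR-like method for $Ax-|x|=b$ asserts that, under two parameter conditions, the Euclidean error decreases at every step. Their proof establishes convergence, but the stepwise assertion is false, as we show by examples. Under exactly their conditions, we prove convergence by a two-line estimate that uses no eigenvalues. Three more inequalities prove the stepwise decrease, provided that one block of the error carries an explicit weight. No weight independent of $A$ can serve this purpose.

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

in which $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given and $|x|$ is taken componentwise. Much of its interest comes from its connection with linear complementarity problems [1].

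Iteration methods for (1) include the generalized Newton method [2] and the Picard method [3]. A further family introduces the unknown $y=|x|$, a parameter $\omega>0$ and a splitting $\omega A=M-N$ with $M$ nonsingular, and computes

$$
\begin{aligned}
x^{(k+1)}&=M^{-1}\bigl(Nx^{(k)}+\omega(y^{(k)}+b)\bigr),\\
y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.
\end{aligned} \tag{2}
$$

The choice $M=A$, $N=(1-\omega)A$ is the SOR-like method of Ke and Ma [4]. To avoid solving systems with $A$, Li and Wu [5, equations (10), (17) and (18)] proposed the *modified SOR-like method*, for which

$$M=D-\omega L,\qquad N=(1-\omega)D+\omega U. \tag{3}$$

Here $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper parts of $A$, and $D$ must be nonsingular. Put

$$s=\|M^{-1}N\|,\qquad \nu=\|M^{-1}\|,\qquad \alpha=|1-\omega|,\qquad \beta=\omega^2\nu. \tag{4}$$

For a solution $x^*$ of (1), write $e_k^x=x^*-x^{(k)}$ and $e_k^y=|x^*|-y^{(k)}$. Theorem 1 of [5] states, for the splitting (3) and nonsingular $A$, that the conditions

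$$\alpha s<1,\qquad \beta<(1-\alpha)(1-s) \tag{5}$$

imply

$$\|e_{k+1}^x\|^2+\|e_{k+1}^y\|^2<\|e_k^x\|^2+\|e_k^y\|^2,\qquad k=0,1,\ldots. \tag{6}$$

The proof in [5] bounds the errors by powers of the matrix

$$T=\begin{pmatrix}s&\omega\nu\\ \omega s&\alpha+\beta\end{pmatrix}. \tag{7}$$

It then computes the characteristic polynomial, obtains $\rho(T)<1$ from a lemma on the roots of a quadratic, and concludes that $T^k\to0$. This proves convergence. It does not prove (6), because $\|T\|$ may exceed $1$. In fact, **(6) is false under (5), so the theorem cannot be proved as printed**; see Section 3.

Song and Song [6] extended the method to general splittings. The closest work to ours is that of Li, Chen and Han [7, Theorem 1 and Corollary 2], who treat a still larger class and show that (5) also gives unique solvability of (1). Liu, Luo, Chen and Han [8, Theorem 3.1] prove the corresponding result for the SOR-like method. Both [7] and [8] keep the comparison matrix and the root lemma, and add a Neumann series and a separate uniqueness argument. For the SOR-like method, stepwise decrease of $\|e_k^x\|^2+\omega^{-2}\|e_k^y\|^2$ is known under a condition more restrictive than (5) [4, 9].

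In this paper, assuming only (5), we prove convergence from every starting point (Theorem 1) and the inequality (6) with an explicit weight on the $y$-error, whenever the error is nonzero (Theorem 2). The proofs need no comparison matrix, characteristic polynomial, root lemma or theorem on matrix powers.

The underlying ideas are classical. Weighted maximum norms are a standard tool for Gauss–Seidel iterations [10, Section 3.1]. Stable positive linear systems are known to have Lyapunov functions of both maximum and diagonal quadratic type (see [11]), and our use of the Cauchy–Schwarz inequality is that of the Schur test. None of these general results is invoked below. What we contribute is a choice of weights that makes them unnecessary, together with the correction of (6).

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\rho$ is the spectral radius. Section 2 contains the proofs, Section 3 the counterexamples, and Section 4 the conclusions.

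## 2. Convergence of the Modified SOR-Like Iteration Method

We work with an arbitrary splitting in (2), since the form (3) plays no role. Let $F$ be the map $(x^{(k)},y^{(k)})\mapsto(x^{(k+1)},y^{(k+1)})$. Because $M-N=\omega A$, its fixed points are exactly the pairs $(x^*,|x^*|)$ with $x^*$ a solution of (1).

Assume (5). Since $\beta>0$, the numbers $1-\alpha$ and $1-s$ have the same sign, and $\alpha s<1$ forces both to be positive. Define

$$\theta=\frac{1-\alpha}{\omega},\qquad t=\frac{\beta}{1-\alpha},\qquad q=\alpha+(1-\alpha)(s+t). \tag{8}$$

Then $\theta,t>0$, and the second condition in (5) reads $s+t<1$. Hence $s+t\le q<1$.

**Theorem 1.** *Let $\omega>0$, let $\omega A=M-N$ with $M$ nonsingular, and assume (5). Then, for every $b$, the AVE (1) has a unique solution $x^*$, and from any starting point the iterates (2) satisfy*

$$\max\{\|e_{k+1}^x\|,\ \theta\|e_{k+1}^y\|\}\le q\max\{\|e_k^x\|,\ \theta\|e_k^y\|\},\qquad k=0,1,\ldots. \tag{9}$$

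*In particular, $(x^{(k)},y^{(k)})\to(x^*,|x^*|)$.*

**Proof.** Given two pairs $(x,y)$ and $(\tilde x,\tilde y)$, put $u=\|x-\tilde x\|$ and $w=\theta\|y-\tilde y\|$. Let $u_+$ and $w_+$ be the same quantities for their images under $F$. Subtract the two instances of (2) and use the triangle inequality, together with $\||p|-|\tilde p|\|\le\|p-\tilde p\|$. Since $\omega\nu=t\theta$ and $\omega\theta=1-\alpha$, this gives

$$u_+\le su+tw,\qquad w_+\le\alpha w+(1-\alpha)u_+. \tag{10}$$

With $E=\max\{u,w\}$, it follows that

$$
\begin{aligned}
u_+&\le(s+t)E\le qE,\\
w_+&\le\alpha E+(1-\alpha)(s+t)E=qE.
\end{aligned} \tag{11}
$$

Thus $F$ is a contraction with factor $q$ in the norm $\max\{\|x\|,\theta\|y\|\}$ on $\mathbb R^{2n}$. A contraction of a nonempty complete metric space has exactly one fixed point (Banach's theorem), so (1) has exactly one solution. Taking the two pairs to be $(x^*,|x^*|)$ and $(x^{(k)},y^{(k)})$ gives (9). ∎

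Banach's theorem is needed only for the existence of $x^*$, which [5] takes as given. In that setting, (10) and (11) are the entire convergence proof.

Squaring (10) gives the corrected form of (6).

**Theorem 2.** *Under the assumptions of Theorem 1, put*

$$\gamma=\frac{\nu}{1-t}=\frac{(1-\alpha)\nu}{1-\alpha-\beta}>0.$$

*Then, from any starting point,*

$$\|e_{k+1}^x\|^2+\gamma\|e_{k+1}^y\|^2\le q\bigl(\|e_k^x\|^2+\gamma\|e_k^y\|^2\bigr),\qquad k=0,1,\ldots. \tag{12}$$

*In particular, $\sqrt{\|e_k^x\|^2+\gamma\|e_k^y\|^2}$ decreases strictly as long as it is nonzero.*

**Proof.** The Cauchy–Schwarz inequality applied to (10) gives

$$u_+^2\le(s+t)(su^2+tw^2),\qquad w_+^2\le\alpha w^2+(1-\alpha)u_+^2.$$

Let $c=t/(1-\alpha)$, and add $c$ times the second inequality to the first. Since $(s+t)t+\alpha c=qc$, we obtain

$$(1-t)u_+^2+cw_+^2\le(s+t)s\,u^2+qc\,w^2\le q\bigl((1-t)u^2+cw^2\bigr),$$

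where the last step uses $s+t\le q$ and $s<1-t$. Now take $u=\|e_k^x\|$ and $w=\theta\|e_k^y\|$, note that $c\theta^2=\nu$, and divide by $1-t$. ∎

The other two results of [5], its Theorem 2 and Corollary 1, are corrected in the same way.

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold in each of the following cases:*

1. *for the SOR-like method, if $A$ is nonsingular, $\omega>0$ and $|1-\omega|+\omega\sqrt{\|A^{-1}\|}<1$;*
2. *for the modified SOR-like method, if $D$ is nonsingular, $s>0$, $\max\{0,(s-1)/s\}<\omega<(s+1)/s$ and $\beta<(1-\alpha)(1-s)$.*

**Proof.** In the first case, $s=\alpha<1$ and $\beta<(1-\alpha)^2$. In the second, the bounds on $\omega$ give $\alpha s<1$. So (5) holds in both. ∎

Two remarks, not needed for the theorems, complete the comparison with [5].

**Remark 1.** The unweighted error $R_k=\sqrt{\|e_k^x\|^2+\|e_k^y\|^2}$ decreases over a fixed number of steps. Indeed, $\theta\le1$, so (9) gives

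$$R_{k+m}\le\sqrt{1+\theta^{-2}}\;q^mR_k\qquad(k,m\ge0).$$

If $m$ is chosen with $\sqrt{1+\theta^{-2}}\,q^m<1$, then $R_{k+m}<R_k$ for every $k$ with $R_k\ne0$.

**Remark 2.** The argument of [5] implicitly bounds the asymptotic convergence factor by $\rho(T)$. The estimate (11) recovers this bound after a change of weight. Let $\lambda>\rho(T)$. The characteristic polynomial $\chi(z)=(z-\alpha)(z-s)-\beta z$ of $T$ is positive for $z>\rho(T)$, while $\chi(\alpha)\le0$. Hence $\lambda>\alpha$ and $\chi(\lambda)>0$. If $\theta$ is replaced by $(\lambda-\alpha)/(\omega\lambda)$ in the definitions of $w$ and $w_+$, then (11) becomes

$$u_+\le\Bigl(s+\frac{\beta\lambda}{\lambda-\alpha}\Bigr)E\le\lambda E,\qquad w_+\le\alpha E+\frac{\lambda-\alpha}{\lambda}\,\lambda E=\lambda E.$$

So the error is $O(\lambda^k)$ for every $\lambda>\rho(T)$.

## 3. Numerical Examples

The two examples below show that (6) has to be corrected. All values are exact. Both use $\omega=1$, so the failure persists if the weight $\omega^{-2}$ of [4] is inserted in (6).

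**Example 1.** Let $n=1$, $A=a>1$, $b=0$ and $\omega=1$. The SOR-like and modified SOR-like methods coincide, with $s=\alpha=0$ and $\beta=\nu=1/a$. Thus (5) holds, and $x^*=0$. One step maps

$$(x^{(0)},y^{(0)})=(0,a)\quad\text{to}\quad(x^{(1)},y^{(1)})=(1,1).$$

For $a=5/4$, the squared Euclidean error rises from $25/16$ to $2$, contradicting (6).

More generally, fix any weight $g>0$. The quantity $\|e_k^x\|^2+g\|e_k^y\|^2$ changes from $ga^2$ to $1+g$, which is an increase whenever $1<a<\sqrt{1+1/g}$. Therefore no constant weight, and no weight depending on $\omega$ alone, can repair (6) under (5).

In this example $\theta=1$, $q=1/a$ and $\gamma=1/(a-1)$, and both (9) and (12) are equalities at $k=0$.

**Example 2.** Inequality (6) can also fail from the zero starting vector used in the experiments of [5]. Take $\omega=1$ and

$$A=\begin{pmatrix}20&-18&0\\0&20&-18\\0&0&20\end{pmatrix},\qquad b=\begin{pmatrix}-18\\-17\\38\end{pmatrix},\qquad x^*=\begin{pmatrix}0\\1\\2\end{pmatrix}.$$

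For the splitting (3), we have $\alpha=0$, $s=0.9$ and $\beta=0.05$, so (5) holds. Starting from $x^{(0)}=y^{(0)}=0$, we get $y^{(k)}=|x^{(k)}|$ and

$$x^{(1)}=(-0.9,\,-0.85,\,1.9)^T,\qquad x^{(2)}=(-1.62,\,0.9025,\,1.995)^T.$$

Table 1 lists the errors.

*Table 1: Squared errors in Example 2.*

| $k$ | $\lVert e_k^x\rVert^2$ | $\lVert e_k^y\rVert^2$ | Sum |
|---|---|---|---|
| 0 | 5 | 5 | 10 |
| 1 | 4.2425 | 0.8425 | 5.085 |
| 2 | 2.63393125 | 2.63393125 | 5.2678625 |

The sum increases from $k=1$ to $k=2$. The quantities in (9) and (12), for which $\theta=1$ and $\gamma=1/19$, decrease at both steps.

## 4. Conclusions

Under the conditions (5) of Li and Wu, the modified SOR-like iteration is a contraction in an explicit weighted maximum norm. Its contraction factor satisfies $1-q=(1-\alpha)(1-s)-\beta$, which is exactly the margin in their second condition. Convergence therefore follows from the triangle inequality, with no spectral analysis. Their stepwise inequality (6) is false as printed, but under the same conditions it holds for every nonzero error once the squared $y$-error is given the weight $\gamma$.
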